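# A three-point proof of the convergence rate of sieve M-estimators with convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bodelet and La Vecchia (2022) state that, in fixed design regression with a convex loss, an M-estimator on a possibly non-convex sieve converges at rate $\delta_n+\Delta_n$, the sum of an entropy term and the approximation error. We give a short, self-contained proof under their curvature, boundedness, Lipschitz and entropy conditions. Its key step is one application of Jensen's inequality at three points. Like the original, the proof needs $n(\delta_n+\Delta_n)^2\to\infty$ and a sup-norm bound on the approximation error. Counterexamples show that neither requirement can be omitted in general. For errors with bounded second moments, a supplementary argument removes the first requirement if the errors are identically distributed, and both if the loss is Lipschitz.

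**MSC2020 subject classifications:** Primary 62G05; secondary 62G20, 62F35.

**Keywords and phrases:** Basic inequality, convex loss, Huber loss function, non-convex sieve.

## 1. Introduction

The method of sieves estimates an unknown function by minimizing an empirical criterion over a class that grows with the sample size. The resulting rate balances the entropy of the class against its approximation error; see van de Geer [5] for a general account.

For a convex loss, rates can be obtained by shrinking the estimator towards a fixed element of the sieve. This device goes back to van de Geer [5, 6], and a compact version is Lemma 4.2 of van de Geer [7]. Chinot et al. [2] exploit convexity of the loss on convex classes, and Ding et al. [3, Section S1] turn the device into a general rate theorem. Motivated by robust estimation in factor models, Bodelet and La Vecchia [1, Theorem 1] adapt it to non-convex sieves. Their theorem is the subject of this note.

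Two features complicate their proof: (i) the basic inequality mixes the estimation error with the approximation error, which leads to cross terms and a case analysis; (ii) the empirical process is centred at the best approximation, whereas the conditions on the loss are centred at the true function.

We remove both features by reflecting the best approximation through the true function. The approximation error then enters through a single nonnegative random variable, which Markov's inequality controls. The normalized class is taken from [1, 5], and the chaining argument, which we write out, is the classical one of Dudley [4]. Our contribution to the proof is the reflection step, which we have not seen used for this purpose.

Section 2 fixes the notation and explains the idea. Section 3 states the results and compares their hypotheses with those of [1], and Section 4 concludes. Appendix A contains the whole proof of the theorem. Appendix B treats a boundary case that the argument of [1] does not reach, and gives the counterexamples.

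## 2. Setting

### 2.1. Notation and basic notions

We observe
$$y_i=g_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with fixed covariates and independent errors. Functions are identified with their vectors of values at the design points. We write $\|g\|_n^2=n^{-1}\sum_i g(\boldsymbol x_i)^2$ and $|g|_\infty=\max_i|g(\boldsymbol x_i)|$.

The loss $\gamma:\mathbb R\to\mathbb R$ is convex, and the sieve $\mathcal G_n$ is an arbitrary set of functions. As in [1], we suppose that the minimizers
$$\hat g_n\in\arg\min_{g\in\mathcal G_n}\sum_{i=1}^n\gamma\{y_i-g(\boldsymbol x_i)\},\qquad g_n^*\in\arg\min_{g\in\mathcal G_n}\|g-g_0\|_n$$
exist, with $\hat g_n$ measurable. Put $h=g_n^*-g_0$, $\Delta_n=\|h\|_n$ and
$$\ell_i(u)=\gamma(\epsilon_i-u)-\gamma(\epsilon_i),\qquad L(w)=\frac1n\sum_{i=1}^n\ell_i\{w(\boldsymbol x_i)\}.$$
Then $L$ is convex, $L(0)=0$, and $L(\hat g_n-g_0)\le L(h)$.

Given $\delta_n>0$, let $r=r_n=\max(2\delta_n,\Delta_n)$, which is the quantity $b_n^{-1}$ of [1], and define
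$$\mathcal F_n=\left\{\frac{g-g_n^*}{1+\|g-g_n^*\|_n/r}:g\in\mathcal G_n\right\},\qquad \mathcal F_n(\delta)=\{f\in\mathcal F_n:\|f\|_n\le\delta\}.$$
Note that $0\in\mathcal F_n$ and $\mathcal F_n(r)=\mathcal F_n$. We denote by $\hat f$ the element corresponding to $\hat g_n$. Finally, $H(u,\mathcal F)$ is the logarithm of the least number of $\|\cdot\|_n$-balls of radius $u$ that cover $\mathcal F$.

### 2.2. Sketch of the argument

The usual convexity argument works on the segment from $g_n^*$ to $\hat g_n$ and gives $L(h+\hat f)\le L(h)$. Separating $\hat f$ from $h$ then costs a term of order $r\Delta_n$; see (5.6) in [1]. When $r=\Delta_n$, this term is as large as the trivial bound $r^2$ on $\|\hat f\|_n^2$.

We work instead on the triangle with vertices $\hat g_n$, $g_0$ and $2g_0-g_n^*$. If $t=\|\hat g_n-g_n^*\|_n$ exceeds $r$, this triangle contains $g_0+\hat f$, and convexity gives
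$$L(\hat f)\le \frac rt\,\{L(h)+L(-h)\}.$$
The left side is at least a multiple of $r^2$ with high probability, and the term in braces is $O_P(\Delta_n^2)$. Solving for $t$ gives the rate.

## 3. Asymptotics

We keep the numbering of Conditions 1–5 in [1]. All constants are independent of $i$ and $n$.

**Condition 1.** *For some $\kappa_1>0$, $E\ell_i(u)\ge\kappa_1u^2$ whenever $|u|\le\kappa_1$.*

**Condition 2.** *For some $\kappa_2$ and $C_3\in(0,\infty]$, $E\ell_i(u)\le\kappa_2u^2$ whenever $|u|\le C_3$.*

**Condition 3.** *Zero is the only minimizer of $E\ell_i(u)$.*

**Condition 4.** *Every $f\in\mathcal F_n$ satisfies $|f|_\infty\le C_2$.*

**Condition 5.** *There are random variables $V_i$ with $E\exp(V_i^2/\sigma^2)\le2$ such that, for all $f,\tilde f\in\mathcal F_n$,*
$$|\ell_i\{f(\boldsymbol x_i)\}-\ell_i\{\tilde f(\boldsymbol x_i)\}|\le|V_i|\,|f(\boldsymbol x_i)-\tilde f(\boldsymbol x_i)|.$$

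Condition 3 follows from Condition 1 and convexity, and we do not use it. The moment bound $C_1^2E(e^{V_i^2/\kappa_3}-1)\le\sigma_0^2$ of [1] gives ours with $\sigma^2=\kappa_3\max(1,\sigma_0^2/C_1^2)$. Set
$$\lambda=\min(\kappa_1,\kappa_1^2/C_2),\qquad c=1600\,\sigma/\lambda,$$
and fix $c_1\ge\max(c,2C_2)$ and $c_2\ge c$. The last condition is the entropy hypothesis of [1, Theorem 1].

**Condition 6.** *There is a function $\Omega$ on $(0,c_1)$, with $\Omega(\delta)/\delta^2$ non-increasing, such that*
$$\Omega(\delta)\ge\max\left[\int_{\delta^2/c_1}^{\delta}H^{1/2}\{u,\mathcal F_n(\delta)\}\,du,\ \delta\right],$$
*and $\delta_n\in(0,c_1)$ satisfies $\sqrt n\,\delta_n^2\ge c_2\Omega(\delta_n)$.*

The word "non-decreasing" at this point of [1] is a misprint, since $\Omega(\delta)/\delta^2\ge1/\delta$ is unbounded near zero.

The proof uses one deterministic lemma and one probabilistic lemma.

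**Lemma 1** (Basic inequality)**.** *The variable $D=L(h)+L(-h)$ is nonnegative, and*
$$L\{\alpha(\hat g_n-g_n^*)\}\le\alpha D\qquad\text{for all }\alpha\in[0,1/2].$$

**Lemma 2** (Maximal inequality)**.** *Assume Conditions 5 and 6 and $r<c_1$. Let $0<\rho\le r$ and $z>0$. With probability at least $1-e^{-z}-(2/e)^n$,*
$$\sup_{f\in\mathcal F_n(\rho)}\{EL(f)-L(f)\}\le\frac{\lambda}{32}\left(r^2+c\rho\sqrt{z/n}\right).$$

**Theorem 1.** *Assume Conditions 1–6 and $|g_n^*-g_0|_\infty\le C_3$. For every $s>0$,*
$$P\{\|\hat g_n-g_0\|_n>r_n+(1+s)\Delta_n\}\le\frac{16\kappa_2}{\lambda s}+e^{-nr_n^2/c^2}+(2/e)^n.\tag{3.1}$$
*In particular, if $nr_n^2\to\infty$, then*
$$\|\hat g_n-g_0\|_n=O_P(\delta_n+\Delta_n).\tag{3.2}$$

If $nr_n^2$ stays bounded, the rate is $n^{-1/2}$ and the middle term in (3.1) does not vanish. The next result covers this boundary case.

**Proposition 1.** *Assume Conditions 1–6, $|g_n^*-g_0|_\infty\le C_3$, and that $E\epsilon_i^2$ is uniformly bounded. Then (3.2) holds without the requirement $nr_n^2\to\infty$ in either of the following cases:*

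*(a) for some fixed $\tau>0$, the variables of Condition 5 also satisfy $|\ell_i(u)-\ell_i(v)|\le|V_i||u-v|$ for all $u,v\in[-\tau,\tau]$;*

*(b) the errors have a common law not depending on $n$, and $c_1,c_2\ge6c$.*

**Some comments.** (1) The requirements $|g_n^*-g_0|_\infty\le C_3$ and $nr_n^2\to\infty$ are absent from the statement in [1], but the proof there relies on both. The first is asserted in the proof of their Lemma 1. Their failure probability $c_3\exp(-n\delta_n^2/c_3^2)$ vanishes only if $n\delta_n^2\to\infty$, which implies the second. Appendix B.2 shows that (3.2) can fail if either is dropped.

(2) If $\gamma$ is $\Lambda$-Lipschitz, then $E\ell_i(u)\le(\Lambda/C_3)u^2$ for $|u|>C_3$. After enlarging $\kappa_2$, we may therefore take $C_3=\infty$. Case (a) also applies, with $V_i=\Lambda$. For such losses, including the Huber loss, Conditions 1–6 and bounded second moments give (3.2) with neither requirement.

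(3) Symmetry of the errors, assumed in [1], is not needed once the conditions hold.

## 4. Conclusion

The rate on a non-convex sieve follows from Jensen's inequality, Markov's inequality and one chaining bound. The proof treats the regimes $\Delta_n\le2\delta_n$ and $\Delta_n>2\delta_n$ together. It uses the sieve only through the class $\mathcal F_n$ and the fact that $\hat g_n$ fits the data at least as well as $g_n^*$. The results therefore apply to any estimator in $\mathcal G_n$ with that property, whether or not it is a global minimizer.

## Appendix A: Proof of the theorem

*Proof of Lemma 1.* Convexity gives $D\ge2L(0)=0$. The identity
$$\alpha(\hat g_n-g_n^*)=\alpha(\hat g_n-g_0)+\alpha(-h)+(1-2\alpha)\,0$$
is a convex combination. Hence $L\{\alpha(\hat g_n-g_n^*)\}\le\alpha L(\hat g_n-g_0)+\alpha L(-h)\le\alpha D$. □

*Proof of Theorem 1.* By Condition 1 and convexity, $E\ell_i(u)\ge\kappa_1^2|u|$ for $|u|\ge\kappa_1$. Conditions 1 and 4 thus give $EL(f)\ge\lambda\|f\|_n^2$ on $\mathcal F_n$.

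Let $t=\|\hat g_n-g_n^*\|_n$ and $\alpha=r/(r+t)$, so that $\hat f=\alpha(\hat g_n-g_n^*)$. If $t>r$, then $\alpha<1/2$ and $\|\hat f\|_n>r/2$. By Condition 4 this is impossible unless $r<2C_2\le c_1$, so we may assume $r<c_1$.

Apply Lemma 2 with $\rho=r$ and $z=nr^2/c^2$. On the resulting event, $t>r$ and Lemma 1 imply
$$\frac{\lambda r^2}{8}\le\lambda\|\hat f\|_n^2-\frac{\lambda r^2}{16}\le L(\hat f)\le\alpha D\le\frac{rD}{t}.$$
On that event, therefore, $t\le\max\{r,8D/(\lambda r)\}$.

Condition 2 gives $ED\le2\kappa_2\Delta_n^2\le2\kappa_2r\Delta_n$. Since $D\ge0$, Markov's inequality yields $P\{8D/(\lambda r)>s\Delta_n\}\le16\kappa_2/(\lambda s)$; if $\Delta_n=0$, then $D=0$. As $\|\hat g_n-g_0\|_n\le t+\Delta_n$, this proves (3.1). □

*Proof of Lemma 2.* Write $\nu(f)=EL(f)-L(f)$, $H(u)=H(u,\mathcal F_n)$ and $\eta=r^2/c_1$. Since $\delta_n\le r<c_1$, Condition 6 gives
$$\max\left\{\int_\eta^rH^{1/2}(u)\,du,\ r\right\}\le\Omega(r)\le\frac{\sqrt n\,r^2}{c}.\tag{A.1}$$
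We may take $|V_i|$ to be the smallest constant allowed in Condition 5. It is then a function of $\epsilon_i$, so these variables are independent.

*Increments.* Suppose $|Y|\le a|V_i|$, and let $Y'$ be an independent copy of $Y$. Using Jensen's inequality, $EV_i^{2k}\le k!\,\sigma^{2k}$ and $(2k)!\ge2^k(k!)^2$, we get
$$Ee^{\theta(EY-Y)}\le E\cosh\{\theta(Y'-Y)\}\le E\cosh(2\theta Y)\le e^{2\theta^2a^2\sigma^2}.$$
Independence and Chernoff's bound now give, for $f,\tilde f\in\mathcal F_n$ and $v>0$,
$$P\left\{\nu(f)-\nu(\tilde f)>\sigma\|f-\tilde f\|_n\sqrt{8v/n}\right\}\le e^{-v}.\tag{A.2}$$

*Chaining.* Let $\rho_j=2^{-j}\rho$, and let $J\ge0$ be the first index with $\rho_J\le8\eta$. Put $T_0=\{0\}$. For $1\le j\le J$, let $T_j$ be a maximal subset of $\mathcal F_n(\rho)$ with pairwise distances greater than $\rho_j$. Each $T_j$ is a $\rho_j$-net of $\mathcal F_n(\rho)$, and $\log|T_j|\le H(\rho_{j+1})$.

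Link each point of $T_j$ to a point of $T_{j-1}$ within distance $\rho_{j-1}$, and apply (A.2) to the link with $v=H(\rho_{j+1})+j+z$. The failure probabilities sum to at most $e^{-z}$. When no link fails,
$$
\begin{aligned}
\max_{f\in T_J}\nu(f)&\le\sigma\sqrt{8/n}\sum_{j=1}^J\rho_{j-1}\left\{H^{1/2}(\rho_{j+1})+\sqrt j+\sqrt z\right\}\\
&\le\sigma\sqrt{8/n}\left\{8\int_\eta^rH^{1/2}(u)\,du+4\rho+2\rho\sqrt z\right\}
\le\frac{34\sigma r^2}{c}+6\sigma\rho\sqrt{z/n}.
\end{aligned}
$$
The second inequality holds because the intervals $[\rho_{j+2},\rho_{j+1}]$ have length $\rho_{j-1}/8$ and lie in $[\eta,r]$. The third uses (A.1).

*Remainder.* Chernoff's bound gives $n^{-1}\sum_iV_i^2\le\sigma^2$ with probability at least $1-(2/e)^n$. On this event $\nu$ is $2\sigma$-Lipschitz on $\mathcal F_n$, by the Cauchy–Schwarz inequality. Passing from $T_J$ to $\mathcal F_n(\rho)$ therefore adds at most $16\sigma\eta\le16\sigma r^2/c$. The lemma follows because $50\sigma=c\lambda/32$. □

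## Appendix B: Additional technical material

### B.1. The boundary case

*Proof of Proposition 1.* By Theorem 1 and a subsequence argument, we may assume that $nr^2$ is bounded. Then $r<c_1$ eventually, and (A.1) gives $r\ge c/\sqrt n$. We first treat case (a), decreasing $\tau$ so that $\tau\le\min(\kappa_1,c)$. Fix $z\ge1$, and put
$$m=1+z^{3/2},\qquad I=\Big\{i:\sup_{f\in\mathcal F_n}|f(\boldsymbol x_i)|>\tau/m\Big\}.$$

*The set $I$ has bounded size.* Let $u_n=\tau/(4m\sqrt n)$. Eventually $[u_n/2,u_n]\subset[\eta,r]$, so (A.1) gives $H(u_n)=O(1)$. Hence $\mathcal F_n$ contains a $2u_n$-net of bounded size, which is also a $\tau/(2m)$-net for $|\cdot|_\infty$. At each $i\in I$, some net point exceeds $\tau/(2m)$ in absolute value. A given net point does so at no more than $4m^2nr^2/\tau^2$ indices. Thus $|I|=O(1)$.

*Indices in $I$.* Condition 1 at $u=\pm\kappa_1$ shows that $\gamma$ has a secant of slope at least $\kappa_1^2$ and one of slope at most $-\kappa_1^2$. Hence $\gamma(y)\ge\kappa_1^2|y|-B$ for some constant $B$. For $M>0$ and $|u|\le C_2$, it follows that
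$$\ell_i(Mu)\ge M\lambda u^2-U_i,\qquad U_i=B+\gamma(\epsilon_i)+\kappa_1^2|\epsilon_i|.\tag{B.1}$$
The $U_i$ are uniformly tight, so $U=n^{-1}\sum_{i\in I}U_i=O_P(1/n)=O_P(r^2)$.

*Indices outside $I$.* Let $f^\circ$ be $f$ with its coordinates in $I$ set to zero, and let $L^\circ(w)=L(mw)/m$. Since $|mf^\circ|_\infty\le\tau$, we have $EL^\circ(f^\circ)\ge m\lambda\|f^\circ\|_n^2$.

The class $\{f^\circ:f\in\mathcal F_n\}$ contains zero, and its packing numbers are at most those of $\mathcal F_n$. By (a), the summands of $L^\circ$ are $|V_i|$-Lipschitz on it. The proof of Lemma 2 therefore applies to $L^\circ$ on this class.

Use it with $\rho=r/\sqrt z$ and with $\rho=r$. With probability at least $1-2e^{-z}-o(1)$, the difference $EL^\circ(f^\circ)-L^\circ(f^\circ)$ is at most $\lambda r^2/16$ whenever $\|f^\circ\|_n\le r/\sqrt z$, and at most $\lambda r^2\sqrt z/16\le\lambda z^{3/2}\|f^\circ\|_n^2$ otherwise. On this event,
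$$L^\circ(f^\circ)\ge\lambda\|f^\circ\|_n^2-\lambda r^2/16\qquad\text{for all }f\in\mathcal F_n.\tag{B.2}$$

*Combining the bounds.* By convexity, $\ell_i(Mu)/M$ is non-decreasing in $M$. For $M\ge m$, (B.1) and (B.2) thus give
$$L(Mf)\ge M\lambda(\|f\|_n^2-r^2/16)-U.$$
If $t>2Mr$, then $\|\hat f\|_n>r/2$ and $M\alpha<1/2$, so Lemma 1 gives $L(M\hat f)\le D$. This forces $M\lambda r^2/8\le U+D$. Since $U+D=O_P(r^2)$ and does not depend on $M$,
$$\lim_{M\to\infty}\limsup_nP(t>2Mr)\le2e^{-z}.$$
Letting $z\to\infty$ proves case (a).

*Case (b).* Let $A$ be the set of all nonzero values $f(\boldsymbol x_i)$, over all $n$, $i\le n$ and $f\in\mathcal F_n$. Use the norm $\|X\|_{\psi_2}=\inf\{b>0:Ee^{X^2/b^2}\le2\}$. Condition 5 and the common law give $\|\ell_i(a)/a\|_{\psi_2}\le\sigma$ for every $a\in A$ and every $i$.

Suppose that the positive elements of $A$ accumulate at zero, and fix one of them, $a$. By Fatou's lemma, $d_i=\ell_i'(0+)$ has norm at most $\sigma$. By convexity, the slopes of $\ell_i$ on $[0,a/2]$ lie between $d_i$ and $2\ell_i(a)/a-d_i$. The Lipschitz constant of $\ell_i$ on this interval therefore has norm at most $3\sigma$.

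If the positive elements do not accumulate at zero, then for small $\tau$ no $f^\circ$ has a positive coordinate, and no bound on that side is needed. The negative side is treated in the same way. The proof of (a) now applies with $6\sigma$ and $6c$ in place of $\sigma$ and $c$. □

### B.2. Neither requirement can be omitted in general

In both examples the design points are distinct, $g_0=0$, and the errors are independent and symmetric with bounded variances. The sieve has two elements, so $\Omega(\delta)=\delta$ is admissible. The examples work for any fixed $c_1$ and $c_2$, and $n$ is taken large.

**Example 1** (No sup-norm bound)**.** Let $\gamma(y)=y^2+y^4$, $\epsilon_i=0$ and $\delta_n=n^{-1/4}$. Let $\mathcal G_n$ consist of the constant $1$ and the function $g_n^*=2n^{1/4}\mathbf 1_{\{\boldsymbol x_1\}}$. Then $r=\Delta_n=2n^{-1/4}$, so $nr^2\to\infty$.

Since $r+\|1-g_n^*\|_n\ge1$, every $f\in\mathcal F_n$ satisfies $|f|_\infty\le2n^{1/4}r=4$. Conditions 1–6 hold with $\kappa_1=C_3=1$, $\kappa_2=2$, $C_2=4$ and constant $V_i$. However, $L(g_n^*)>16$ and $L(1)=2$. Hence $\hat g_n=1$, and (3.2) fails.

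**Example 2** (Bounded $nr_n^2$)**.** Define
$$\gamma(y)=|y|+\sum_{k\ge1}w_k(|y|-3k)_+^2,\qquad w_k=k^2e^{s_k^2},\qquad s_k=1+6\sum_{j<k}(k-j)w_j.$$
Then $s_k=\gamma'(3k)$, and $W_k=\sum_{j<k}w_j$ is at most $w_k$.

Fix $K\ge c_2$ and put $a_i=\min(1/2,2K/\sqrt i)$. The symmetric error $\epsilon_i$ is of one of three types:

1. with probability $a_i$, it is uniform on $[-a_i,a_i]$;
2. with probability $1/w_i$, it equals $\pm(3i-a_i)$;
3. otherwise, it equals $\pm1$.

Its variance is at most $10$. For $|u|\le1$, the three types contribute to $E\ell_i(u)$ the amounts
$$\tfrac12u^2-\tfrac12(|u|-a_i)_+^2,\qquad \tfrac12(|u|-a_i)_+^2+\frac{W_i}{w_i}u^2,\qquad 0.$$
Conditions 1–3 therefore hold with $\kappa_1=1/2$, $\kappa_2=3/2$ and $C_3=1$.

Let $\mathcal G_n$ consist of the constants $0$ and $1$, and let $\delta_n=K/\sqrt n$. Then $g_n^*=g_0$, Condition 6 holds, and Condition 4 holds with $C_2=1$. The nonzero element of $\mathcal F_n$ is a constant smaller than $r=a_n\le a_i$. Condition 5 thus holds with $V_i=s_i$ for type 2 and $V_i=1$ otherwise, since $Ee^{V_i^2}\le e+1$. None of the constants in Conditions 1–5 depends on $K$.

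By the Borel–Cantelli lemma, type 2 occurs only finitely often. Let $\xi_i$ be zero for type 2 and equal to $\ell_i(1)$ otherwise. Then $|\xi_i|\le1$, $\operatorname{Var}\xi_i\to1$, and $\sum_{i\le n}E\xi_i\le\sum_{i\le n}a_i\le4K\sqrt n$. With $\Phi$ the standard normal distribution function, the central limit theorem gives
$$\liminf_nP(\hat g_n=1)\ge\liminf_nP\Big\{\sum_{i\le n}\ell_i(1)<0\Big\}\ge\Phi(-4K)>0.$$
The estimator is therefore inconsistent, although $\delta_n+\Delta_n=K/\sqrt n$.
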